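# Repeated resampling from the variable kernel estimate: fast diffusion, and instability in dimension one

Claude

*Autonomous unpublished manuscript*

*Key words and phrases*: Density estimation, variable kernel estimate, smoothed bootstrap, model collapse, fast diffusion equation, uniform convergence.

*AMS subject classifications*: Primary 62G07; secondary 60F15, 60K35, 35K55.

## ABSTRACT

Draw $n$ points from a density $f$ and form the variable kernel estimate $f_1$ with $k$th-nearest-neighbour bandwidths. Draw $n$ points from $f_1$, form $f_2$, and continue. The kernel is bounded, radially nonincreasing and supported in the unit ball, and $k/n\to0$, $k/\log n\to\infty$. For continuous positive $f$ on the torus of dimension $d\ge3$, we show that $f_m$ stays uniformly close to the solution of $\partial_tu=\kappa\Delta u^{1-2/d}$ for $e^{\delta k}$ generations, except with probability $e^{-\delta k}$. One unit of time takes of the order of $(n/k)^{2/d}$ generations. On $\mathbb R^d$ the same holds for every uniformly continuous $f$, provided that the bandwidths and the equation are smoothly capped. On the two-dimensional torus, a positive Lipschitz density is preserved for $o(\min\{k/\log^2n,\,n/k\}^2)$ generations. On the circle, for positive $C^2$ densities and $n^a\le k\le n^{4/5-a}$, uniform consistency is lost after an explicit multiple of $\log k$ generations.

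## RÉSUMÉ

Nous itérons l'estimateur à noyau variable en tirant chaque échantillon de l'estimation précédente. Le noyau est borné, radialement décroissant et porté par la boule unité, et $k/n\to0$, $k/\log n\to\infty$. Pour une densité continue et strictement positive sur le tore de dimension $d\ge3$, les itérés suivent uniformément une équation de diffusion rapide. Sous des hypothèses supplémentaires sur la densité et sur $k$, ce mouvement disparaît en dimension deux, et l'itération est instable en dimension un.

## 1. INTRODUCTION

An estimate that is itself a density can be used to generate new data. The variable kernel estimate of Breiman, Meisel, and Purcell (1977) is well suited to this task. In the form studied by Devroye and Penrod (1986), it is

$$\hat f(x)=\frac1n\sum_{i=1}^nK_{H_i}(x-X_i),\qquad K_r(x)=r^{-d}K(x/r),\tag{1}$$

where $H_i$ is the distance from $X_i$ to its $k$th nearest neighbour. As in that paper, $K$ is throughout a bounded density which is a nonincreasing function of $|x|$ and vanishes for $|x|>1$, and

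$$k/n\to0,\qquad k/\log n\to\infty.\tag{2}$$

Devroye and Penrod proved that $\mathbf P(\|\hat f-f\|>\epsilon)\le e^{-\delta k}$ for large $n$ when $f$ is uniformly continuous. Here $\|\cdot\|$ is the supremum norm.

We ask what happens when the estimate is fed its own output. Put $f_0=f$, and let $f_m$ be the estimate computed from $n$ independent points drawn from $f_{m-1}$. The deterioration of generators trained in this way is known as model collapse (Shumailov et al. 2024). With a fixed bandwidth the recursion is linear in the mean, and every generation adds one convolution [see Kazdan et al. (2024)]. The estimate (1) is neither linear nor monotone in the data, and we know of no earlier limit theorem, as $n\to\infty$, for its iterates.

Let $\omega$ be the volume of the unit ball, and put

$$h=\Big(\frac k{n\omega}\Big)^{1/d},\qquad\kappa=\frac1{2d}\int|x|^2K(x)\,dx.$$

The classical bias calculation for the ideal bandwidth $hf^{-1/d}$ gives $\kappa h^2\Delta f^{1-2/d}$ (Abramson 1982; Terrell and Scott 1992). This suggests a diffusion on the time scale $h^{-2}$. Under (2), however, the sampling error of a single generation can exceed this bias by a power of $n$.

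Particle approximations of nonlinear diffusions usually avoid this difficulty by smoothing over a prescribed window that holds at least a power of $n$ particles (Oelschläger 1985; Jourdain and Méléard 1998). Deterministic approximations of fast diffusion are given by Craig, Jacobs, and Turanova (2023) and Carrillo, Esposito, Skrzeczkowski, and Wu (2024). Blanchet and Degond (2017) formally derive a kinetic limit for nearest-neighbour interactions. Blount (1992) obtains uniform convergence under a logarithmic condition like (2), for a lattice model in which the diffusion is linear.

We consider two settings.

**(A)** The space is the torus $\mathbb R^d/\mathbb Z^d$, and $f$ is continuous and strictly positive. The estimate is (1), with the kernels wrapped around the torus. Put $\Phi(u)=\kappa u^{1-2/d}$.

**(B)** The space is $\mathbb R^d$, and $f$ is uniformly continuous. The bandwidth $H_i$ is replaced by $h\beta(H_i/h)$. The *cap* $\beta$ is smooth, concave and nondecreasing, with $\beta(r)=r$ for $r\le M$ and $\beta$ constant for $r\ge2M$, where $M\ge1$ is arbitrary but fixed. Put $\Phi(u)=\kappa u\,\beta(u^{-1/d})^2$, which equals $\kappa u^{1-2/d}$ for $u\ge M^{-d}$.

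THEOREM 1. *Let $d\ge3$, assume* (2), *and let* (A) *or* (B) *hold. Let $u$ be the bounded solution of*

$$\partial_tu=\Delta\Phi(u),\qquad u(0,\cdot)=f.\tag{3}$$

*For every $\epsilon>0$ there exist $\delta>0$ and $n_0$ such that*

$$\mathbf P\Big(\max_{m\le e^{\delta k}}\|f_m-u(mh^2,\cdot)\|>\epsilon\Big)\le e^{-\delta k},\qquad n\ge n_0.$$

REMARK 1. The conditions on $k$ and $K$, and the form of the bound, are those of Devroye and Penrod for one generation. The exponent $1-2/d$ is the critical exponent of the fast diffusion equation (Vázquez 2006).

REMARK 2. Exclude the uniform density on the torus. Then $\int u(t,\cdot)^2$ is nonincreasing, and smaller than $\int f^2$ for $t>0$. Hence, if $\log m_n=o(k)$, generation $m_n$ is uniformly consistent if and only if $m_n=o((n/k)^{2/d})$.

REMARK 3. In setting (A) the exponential horizon has the right order. Fix a small $\theta>0$. While $f_m$ is bounded below, a given ball of radius $\theta h$ receives at least $k+1$ points with probability at least $e^{-Ck}$, and then $\|f_{m+1}\|\ge(3\theta)^{-d}$. For small $\epsilon$, the approximation therefore fails within $e^{2Ck}$ generations with probability tending to one.

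When $d=2$, the function $u^{1-2/d}$ is constant. This is Abramson's square root law. The cancellation survives both the random bandwidths and the iteration.

THEOREM 2. *Let $d=2$, assume* (2) *and* (A), *and let $f$ be Lipschitz. Put $\nu=k^{-1/2}\log n+(k/n)^{1/2}$. There is a constant $C$ such that for large $n$, with probability at least $1-n^{-2}$,*

$$\|f_m-f\|\le C\nu m^{1/4}\qquad\text{for all }m\le\nu^{-4}/C.$$

For $k\sim\sqrt n\log n$, the density is thus preserved for $o(n/\log^2n)$ generations. With the fixed bandwidth $h$, a nonuniform density would be lost after of the order of $\sqrt n/\log n$ generations.

When $d=1$, equation (3) is a backward diffusion, and the iteration amplifies its own noise.

THEOREM 3. *Let $d=1$, assume* (A), *let $f$ be twice continuously differentiable, and let $n^a\le k\le n^{4/5-a}$ for some $a>0$. With $\hat K$ the characteristic function of $K$, put*

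$$\lambda=\max_\zeta|\hat K(\zeta)-\hat K'(\zeta)\sin\zeta|.$$

*Then $\lambda>1$, and for every sufficiently small $\epsilon>0$,*

$$\frac{\min\{m:\|f_m-f\|>\epsilon\}}{\log k}\to\frac1{2\log\lambda}\quad\text{in probability.}$$

For the uniform kernel, $\lambda\approx1.10$, and the lifetime is about $5.3\log k$.

REMARK 4. We do not know whether the cap in (B) can be removed. We also do not prove that the horizon in Theorem 2 is sharp.

The proofs start from the stability of the linearized recursion, as in Strang (1964). A direct summation of the nonlinear errors loses a logarithm. Lemma 6 avoids this loss by an iteration over scales in the manner of Campanato and of Avellaneda and Lin (1987). Its point is that local averages at consecutive scales differ by the *square* of the noise level, apart from summable terms. The total cost is $(\log n)/k$, which is exactly what (2) controls. The passage from linear to nonlinear instability in Theorem 3 adapts the method of Guo and Strauss (1995).

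## 2. PROOFS

The letter $C$ denotes constants that do not depend on $n$, on the generation, or on the small numbers $\epsilon$ and $\gamma$ below. The sample size is always taken large enough. Put $u_m=u(mh^2,\cdot)$ if $d\ge3$ and $u_m=f$ if $d\le2$, and let

$$\tau=\min\{m:\|f_m-u_m\|>\epsilon\}.$$

It suffices to consider small $\epsilon$.

In setting (A), choose a cap with $M^d\ge8/\min f$. For $m\le\tau$ we have $f_{m-1}\ge\frac12\min f$. By Chernoff's bound, the cap then alters generation $m$ with probability at most $ne^{-k/C}$. We may therefore use the capped estimate in both settings.

For $d\ge3$, the derivative of the capped $\Phi$ lies between positive constants on bounded intervals. We use the following standard facts about such equations (Ladyženskaja, Solonnikov, and Ural'ceva 1968). Bounded, integrable, uniformly continuous data give a solution that is smooth for $t>0$ and uniformly continuous for $t\ge0$. It conserves mass and stays within the bounds of the data. Also, by the interior Hölder estimate, a bounded classical solution defined for all negative times is constant.

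From now on *the unit of length is $h$*, while functions keep their values. Put $L=1/h$. Functions on the torus are regarded as $L$-periodic. Each $f_m$ has mass $n\omega/k$, and the estimate reads

$$\frac\omega k\sum_iK_{\beta(H_i)}(x-X_i).$$

Partition the space into equal cubes of side between $\frac12$ and 1, and call their corners *lattice points*. Let $b=\|f\|+1$, let $D$ be a sufficiently large multiple of $M$, and write

$$g^\sharp(x)=\sup_{|y-x|\le D}|g(y)|.$$

Let $U$ be the uniform density on the unit ball, and let $\psi$ be a smooth radial density supported there. Their dilates $U_r,\psi_r$ are defined as in (1).

For $0\le g\le b$ and $s>0$, put

$$R_s(y)=\inf\Big\{r:\int_{B(y,r)}g\ge s\omega\Big\},\qquad P_s=\beta(R_s),\qquad T_sg(x)=\int K_{P_s(y)}(x-y)g(y)\,dy.$$

Let $S$ be $n/k$ times a beta$(k,n-k)$ variable, conditioned so that $\frac12\le S\le2$. Define $Tg=\mathbf ET_Sg$.

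Let $\Gamma_p$ be the compactly supported radial solution of $\Delta\Gamma_p=K_p-\delta_0$. Its integral is $\kappa p^2$, and

$$Tg=g+\Delta w[g],\qquad w[g](x)=\mathbf E\int\Gamma_{P_S(y)}(x-y)g(y)\,dy.\tag{4}$$

For a constant $c\in[0,b]$, let $r=(s/c)^{1/d}$, $p=\beta(r)$ and $\vartheta=r\beta'(r)/\beta(r)$. Then $p\le r$ and $0\le\vartheta\le1$, with $\vartheta=0$ when $2M\le r\le\infty$. Define

$$\Lambda_{c,s}=K_p-\frac\vartheta d\,(p\,\partial_pK_p)*U_r,\qquad W_{c,s}=\Gamma_p-\frac\vartheta d\,(p\,\partial_p\Gamma_p)*U_r,$$

and put $\Lambda_c=\mathbf E\Lambda_{c,S}$, $W_c=\mathbf EW_{c,S}$. Here $\partial_pK_p$ is a finite signed measure. The kernels $\Lambda_c=\delta_0+\Delta W_c$ are radial and supported in $B(0,D)$. They are bounded and of bounded variation, uniformly in $c$.

LEMMA 1. *Let $0\le g\le b$, $0\le c\le b$ and $e=g-c$. Then*

$$w[g]=w[c]+W_c*e+F,\qquad Tg=c+\Lambda_c*e+\Delta F,\qquad|F|+|\Delta F|\le C(e^\sharp)^2.$$

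*Proof.* The first identity defines $F$, and the second follows from (4). Fix $x$ and $s\in[\frac12,2]$, and put $z=e^\sharp(x)$. All terms are bounded, so we may assume that $z$ is small.

If $c\le\frac14(3M)^{-d}$, then $r\ge2M$ and $R_s\ge2M$ near $x$, and both remainders vanish. Otherwise $g$ is bounded below near $x$. The equation $\int_{B(y,R_s(y))}g=s\omega$ then gives

$$P_s-p=-\frac{p\vartheta}{dc}\,U_r*e+O(z^2).\tag{5}$$

Moving the centre of a ball by $v$ changes its $g$-mass by at most $Cz|v|$. Hence $P_s$ has Lipschitz constant $O(z)$ near $x$.

The kernel $K$ is an integral, against a finite measure, of indicators of balls of radii $t\le1$. For each $t$, the set $\{y:|x-y|\le tP_s(y)\}$ is star-shaped about $x$. Its radius in the direction $\theta$ is $tP_s(x+tp\theta)+O(z^2)$. Integration in polar coordinates gives

$$T_sg=K_p*g+c\,(\partial_pK_p)*(P_s-p)+O(z^2)\quad\text{at }x.$$

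The same expansion holds with $\Gamma$ in place of $K$, by Taylor's formula. Indeed, writing $K(v)$ for the radial profile,

$$\partial_p\Gamma_p(y)=p^{1-d}\int_{|y|/p}^\infty vK(v)\,dv$$

is bounded and Lipschitz in $p$. Now insert (5) and average over $s$. Q.E.D.

Write $\Lambda_c^j$ for the $j$th convolution power of $\Lambda_c$.

LEMMA 2. *Let $d\ge3$, $0\le c\le b$ and $\alpha=2$. Alternatively, in setting* (A), *let $d=2$, $\frac12\min f\le c\le b$ and $\alpha=4$. Then*

$$|\hat\Lambda_c(\zeta)|\le(1+|\zeta|^\alpha)^{-1/C}.\tag{6}$$

*There is a constant $j_0$ such that for $j\ge j_0$ and $l\le d+4$,*

$$|\nabla^l\Lambda_c^j(x)|\le Cj^{-(d+l)/\alpha}(1+|x|j^{-1/\alpha})^{-d-5}.\tag{7}$$

*Proof.* Write $\hat U(\zeta)=\chi(|\zeta|)$ and $q(v)=-v\chi'(v)/d$. Since $K$ is a mixture of the densities $U_t$, $0<t\le1$, the transform $\hat\Lambda_{c,s}(\zeta)$ is an average of numbers

$$\chi(v)+\vartheta q(v)\chi(v'),\qquad v=tp|\zeta|\le v'=r|\zeta|.\tag{8}$$

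We first show that these have modulus less than one when $\zeta\ne0$.

Let $\chi_+$ be the function $\chi$ for dimension $d+2$. These normalized Bessel functions satisfy

$$\chi'=-\frac v{d+2}\chi_+,\qquad\chi''+\frac{d+1}v\chi'+\chi=0.$$

The first positive zero $v_1$ of $\chi$ precedes that of $\chi_+$. So $\chi$ decreases on $[0,v_1]$, and there the product formula gives

$$0\le\chi(v)\le e^{-v^2/(2d+4)},\qquad0\le\chi_+(v)\le e^{-v^2/(2d+8)}.$$

By the differential equation, $\chi^2+\chi'^2$ is nonincreasing. Hence, for $v\ge v_1$,

$$|\chi(v)|\le|\chi'(v_1)|\le\frac{\sqrt{(d+4)/e}}{d+2}<0.4.$$

Since $d\ge2$, we have $|q(v)|\le v^2/(2d+4)$. Also $|q|\le1+|\chi|$, because $\chi-q$ is the characteristic function of the uniform law on the sphere.

If $|\chi(v)|>0.4$, then $v<v_1$ and $|\chi(v')|\le\chi(v)$. With $z=v^2/(2d+4)$, the modulus of (8) is then at most $e^{-z}(1+z)<1$. Otherwise $|\chi(v')|\le0.4$ as well, and the modulus is at most $0.4+1.4\times0.4<1$.

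Near the origin,

$$\hat\Lambda_{c,s}(\zeta)=1-\kappa p^2(1-2\vartheta/d)|\zeta|^2+O(|\zeta|^4).$$

In the case $d=2$ the cap is inactive, and (8) equals

$$1-\Big(\frac{t^4}{192}+\frac{t^2}{64}\Big)r^4|\zeta|^4+O(|\zeta|^6).$$

At infinity, bounded variation gives $\hat\Lambda_{c,s}=O(1/|\zeta|)$. Compactness of the range of $(c,s)$ now yields (6).

The derivatives of $\hat\Lambda_c$ of order $i\ge1$ are bounded, and they are $O(|\zeta|^{\alpha-i})$ when $i<\alpha$. By (6), the functions $\hat\Lambda_c(j^{-1/\alpha}\zeta)^j$ and their derivatives up to order $d+5$ are therefore bounded in $L_1((1+|\zeta|)^{d+4}d\zeta)$ for $j\ge j_0$. Fourier inversion gives (7). Q.E.D.

The next lemma replaces independence between distant parts of a sample. Its proof is the semigroup argument of Carlen, Lieb, and Loss (2004) and Barthe, Cordero-Erausquin, Ledoux, and Maurey (2011).

LEMMA 3. *Let $A_1,\dots,A_N$ be disjoint sets. Let $G_i$ be a function of those points of an independent, identically distributed sample that fall in $A_i$, and let it lie between positive constants. Then $\mathbf E\prod G_i\le\prod(\mathbf EG_i^2)^{1/2}$.*

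*Proof.* Let $\mathcal L$ be the generator of the process that resamples each point at rate one. Put $V_i=e^{t\mathcal L}G_i^2$ and $V=\prod V_i^{1/2}$. Each $V_i$ still depends only on the points in $A_i$, so a jump changes at most two of these functions. If it multiplies them by $z$ and $z'$, its contribution to $\mathcal LV/V$ is $\sqrt{zz'}-1$. Its contribution to $\partial_tV/V$ is $(z+z')/2-1$, which is at least as large. Thus $\mathbf EV$ is nondecreasing. Compare $t=0$ with $t\to\infty$. Q.E.D.

Call $g$ *flat* if $0\le g\le b$ and its oscillation on every ball of radius $2D$ is below a sufficiently small constant. For $m<\tau$, the function $f_m$ is flat.

Given a sample drawn from a flat $g$ of mass $n\omega/k$, let $g^*$ be the estimate with all terms having $H_i<(4b)^{-1/d}$ deleted. Put $\xi=g^*-\mathbf Eg^*$.

LEMMA 4. *The probability that some term is deleted is at most $ne^{-k/C}$, and $\|\mathbf Eg^*-Tg\|\le e^{-k/C}$. For $\varphi\in L_1\cap L_2$ and $1\le r\le CL$,*

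$$\mathbf E\exp\int\varphi\xi\le\exp(C\|\varphi\|_2^2/k),\tag{9}$$

$$\mathbf E\exp\Big(\frac kC\int_{B(x,r)}(\xi^\sharp)^2\Big)\le\exp(Cr^d).\tag{10}$$

*Proof.* Given $X_i$, we have $H_i=R_{S'}(X_i)$ almost surely, where $S'$ is $n/k$ times a beta$(k,n-k)$ variable. It lies in $[\frac12,2]$ except with probability $e^{-k/C}$, and in that case the term is retained. This proves the first two assertions.

A ball of diameter less than $(4b)^{-1/d}$ contains at most $k$ retained points, so $g^*\le C$. Moreover, the restriction of $g^*$ to a cube $Q$ depends only on the points within distance $D$ of $Q$. We claim that

$$\mathbf P\big(\sup\nolimits_Q|\xi|>z\big)\le Ce^{-kz^2/C},\qquad z>0.\tag{11}$$

Let $Z$ be the supremum of $|\frac\omega k\sum_i\varphi(X_i)-\int\varphi g|$ over two classes of functions. The first consists of the indicators of balls in the $D$-neighbourhood of $Q$. The second consists of

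$$\varphi(y)=P_1(y)^{-d}I_{|x-y|\le tP_1(y)},\qquad x\in Q,\quad0\le t\le2.$$

By flatness, $P_1$ has a small Lipschitz constant. Changing $t$ by $z$ thus changes $\varphi$ on a set of volume $O(z)$, and a change in $x$ is bracketed by changes in $t$. So both classes have polynomial bracketing numbers in $L_2(g\,dy)$. They are bounded and supported in a set of probability $O(k/n)$.

The expected supremum of an empirical process is at most a constant times its bracketing entropy integral (van der Vaart 1998, Corollary 19.35). This gives $\mathbf EZ\le Ck^{-1/2}$. For uniformly bounded functions of variance at most $v$, the supremum $Y$ of the centred sums satisfies

$$\mathbf P(Y>2\mathbf EY+t)\le\exp\{-t^2/(C(nv+t))\}$$

(Bousquet 2002). Hence $\mathbf P(Z>z)\le Ce^{-kz^2/C}$ for $z\le1$.

Suppose that $Z$ is small. Near $Q$, either $g$ is so small that all bandwidths equal $\beta(2M)$, or $g$ is bounded below. In both cases no nearby term is deleted, and

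$$\beta(H_i)=\{1+O(Z+1/k)\}P_1(X_i).$$

Write $K$ as an integral of indicators of balls, and bound each resulting term above and below by members of the second class. This gives $\sup_Q|g^*-T_1g|\le C(Z+1/k)$. Since $g^*$ is bounded, (11) follows on centring.

Finally, split the cubes into a bounded number of families, each having disjoint $D$-neighbourhoods. Apply Hölder's inequality between the families and Lemma 3 within them. By (11), the centred variable $\int_Q\varphi\xi$ is sub-Gaussian with variance parameter $Ck^{-1}\int_Q\varphi^2$, and $\mathbf E\exp(k\sup_Q\xi^2/C)\le C$. This proves (9) and (10). Q.E.D.

For $m\le\tau$, let $\xi_m$ be the function $\xi$ for the sample drawn from $f_{m-1}$. Put $\xi_m=0$ for $m>\tau$. Let $F_m$ be the remainder of Lemma 1 for $g=f_m$. If no term is deleted and $m_1<m\le\tau$, then with $J=m-m_1$,

$$f_m-c=\Lambda_c^J*(f_{m_1}-c)+\sum_{j=0}^{J-1}\Lambda_c^j*\Delta F_{m-1-j}+\eta_m,\tag{12}$$

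where

$$\eta_m=\sum_{j=0}^{J-1}\Lambda_c^j*\xi_{m-j}.$$

We use (12) only for $d\ge2$ and $J\le n^2$. The differences $\mathbf Eg^*-Tg$ then contribute less than any negative power of $n$, and we omit them. We always take $c$ to be a multiple of $1/k$ in (12).

LEMMA 5. *Let $d\ge3$ and $\gamma>0$. There is $\delta_\gamma>0$ such that for any given $c$, $x$, $1\le r\le L$ and $1\le m_1<m\le m_1+L^2$, the inequalities*

$$\Big(r^{-d}\int_{B(x,r)}(\eta_m^\sharp)^2\Big)^{1/2}\le Ck^{-1/2}+\gamma r^{-1/2},\qquad|\psi_r*\eta_m(x)|\le\gamma r^{-1/2}\tag{13}$$

*hold with probability at least $1-e^{-\delta_\gamma k}$, conditionally on the first sample.*

*Proof.* Let $\varphi$ be supported in $B(x,r+2D)$. By (7),

$$\sum_{j\le L^2}\|\Lambda_c^j*\varphi\|_2^2\le C\|\varphi\|_2^2\sum_j\min(1,r^dj^{-d/2})\le Cr^2\|\varphi\|_2^2.\tag{14}$$

On the torus, periodization only changes the constant, because $j\le L^2$. By (9) and successive conditioning, $\psi_r*\eta_m(x)$ is sub-Gaussian with variance parameter $Cr^{2-d}/k\le C/(kr)$. This gives the second inequality.

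For the first, the terms with $j<j_0$ are covered by (10). Let $V$ be a partial derivative, of order between 0 and $d$, of the sum of the remaining terms. Regard $V$ as an element of $L_2(B(x,r+2D),r^{-d}dy)$, with norm $|\cdot|$. By (9),

$$\mathbf Ee^{(\varphi,V)}\le e^{(\varphi,\Sigma\varphi)/2}$$

for a positive operator $\Sigma$. By (7), its trace is at most $Ck^{-1}\sum j^{-d/2}\le C/k$. As in (14), its norm is at most $\sigma=C/(kr)$.

Integrate $\varphi$ against a Gaussian measure in finite-dimensional subspaces, as in Hsu, Kakade, and Zhang (2012). This gives

$$\mathbf Ee^{|V|^2/(4\sigma)}\le\det\{I-\Sigma/(2\sigma)\}^{-1/2}\le e^{\operatorname{tr}\Sigma/(2\sigma)}.$$

Thus $|V|^2\le C/k+C\delta/r$ except with probability $e^{-\delta k}$. The Sobolev inequality bounds the local suprema in terms of these derivatives. Q.E.D.

Fix a lattice point $x_0$ and a time $m_0$. For $r$ a power of two, let $Q_r=B(x_0,r)\times(m_0-r^2,m_0]$. For a sequence of functions $g=(g_m)$, put

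$$\|g\|_{Q_r}^2=r^{-d-2}\sum_m\int_{B(x_0,r)}(g_m^\sharp)^2,\qquad\langle g\rangle_r=r^{-2}\sum_m\psi_r*g_m(x_0),$$

where both sums run over $m_0-r^2<m\le m_0$. Write $\mathbf f$ for the sequence $(f_m)$.

LEMMA 6. *Let $d\ge3$, let $\epsilon$ be small, and let $(\log n/k)^{1/2}\le\gamma\le\epsilon$. Let $1\le m_1<m_0\le\tau$ and $\ell=(m_0-m_1)^{1/2}\le L$. Suppose that up to time $m_0$ no term is deleted, and that* (13) *holds for all lattice points, starting times, powers of two $r\le L$, and multiples $c\in[0,b]$ of $1/k$. Suppose also that for some $c_*\in[0,\|f\|]$,*

$$|f_m(x)-c_*|\le3\epsilon(1+|x-x_0|/\ell)\qquad\text{for all $x$ and }m_1\le m<m_0.\tag{15}$$

*Then, for a constant $r_0$ and all powers of two $r\in[r_0,\ell]$,*

$$|f_{m_0}(x)-\langle\mathbf f\rangle_r|\le C\gamma+C\epsilon(r/\ell)^{1/4},\qquad|x-x_0|\le\sqrt d.$$

*Proof.* Let $r_0$ be a power of two much larger than $j_0D$. One step of (12) extends (15) to $m=m_0$, with $C\epsilon$ in place of $3\epsilon$. So the assertion is immediate for $r>\ell/16$.

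Let $c_r$ be the multiple of $1/k$ nearest to $\langle\mathbf f\rangle_r$, and put $E_r=\|\mathbf f-c_r\|_{Q_r}$. Below, $r$ and $s$ range over the powers of two in $[r_0,\ell]$. We have $\|\mathbf f-c_r\|_{Q_s}\le C\epsilon$.

Fix $r\le\ell/16$ and use (12) with $c=c_r$. On $B(x_0,2r)\times(m_0-r^2,m_0]$, write

$$\mathbf f-c=\eta+p+v.$$

Here $p$ consists of the nonlinear terms with $j<j_0$, together with

$$\sum_{j\ge j_0}(\Delta\Lambda_c^j)*(FI_{Q_{4r}})_{m-1-j}.\tag{16}$$

The function $v$ consists of the initial term and the remaining nonlinear terms.

Any spatial derivative of (16) of order $l\le d$ is a space-time convolution. Its Fourier multiplier has modulus at most

$$\frac{|\zeta|^{2+l}|\hat\Lambda_c(\zeta)|^{j_0}}{1-|\hat\Lambda_c(\zeta)|},$$

which is bounded, by (6), once $j_0$ is large. On $Q_{4r}$ we have $|F|+|\Delta F|\le C\epsilon(\mathbf f-c)^\sharp$. Plancherel's theorem and the Sobolev inequality, with a direct bound for $j<j_0$, give

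$$\|p\|_{Q_r}\le C\epsilon\|\mathbf f-c\|_{Q_{4r}}.\tag{17}$$

For averages we keep the full quadratic bound on $F$. Since $\|\Lambda_c^j*\Delta\psi_r\|\le Cr^{-d-2}$,

$$|\langle p\rangle_r|+|\langle p\rangle_{r/2}|\le C\|\mathbf f-c\|_{Q_{4r}}^2.\tag{18}$$

Next consider $v$. By (7), the gradient of $\Delta\Lambda_c^j(y)$ is at most $C(|y|+\sqrt j)^{-d-3}$. Its increment in $j$ is at most $C(|y|+\sqrt j)^{-d-4}$, because $\Lambda_c^{j+1}-\Lambda_c^j=W_c*\Delta\Lambda_c^j$. The cutoff at $j=j_0$ causes no jump, since $\Lambda_c^{j_0}$ is supported in $B(0,j_0D)$.

For $s\ge8r$, the sources in $Q_s\setminus Q_{s/2}$ therefore contribute at most $C(r/s)\|\mathbf f-c\|_{Q_s}^2$ to the oscillation of $v$. By (15), the initial term and the sources outside the largest $Q_s$ contribute at most $C\epsilon r/\ell$. Thus

$$\operatorname{osc}v\le C\epsilon\frac r\ell+C\sum_{s\ge r}\frac rs\|\mathbf f-c\|_{Q_s}^2.\tag{19}$$

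Combining (13) with (17)–(19), we obtain

$$E_r\le C\Big(k^{-1/2}+\gamma r^{-1/2}+\epsilon\frac r\ell+\epsilon\sum_{s\ge r}\frac rs\|\mathbf f-c_r\|_{Q_s}\Big),\tag{20}$$

$$|\langle\mathbf f\rangle_r-\langle\mathbf f\rangle_{r/2}|\le C\Big(\gamma r^{-1/2}+\epsilon\frac r\ell+\sum_{s\ge r}\frac rs\|\mathbf f-c_r\|_{Q_s}^2\Big).\tag{21}$$

Put $B_r=k^{-1/2}+\gamma r^{-1/2}+\epsilon(r/\ell)^{1/4}$ and $A=\max_rE_r/B_r$. We have $|c_s-c_{2s}|\le C(E_s+E_{2s})$, and $B_s\le(s/r)^{1/4}B_r$ for $s\ge r$. Hence

$$\|\mathbf f-c_r\|_{Q_s}\le CA(s/r)^{1/4}B_r,\qquad s\ge r.$$

Together with the bound $E_r\le C\epsilon$ for $r>\ell/16$, inequality (20) gives $A\le C+C\epsilon A$. So $A\le C$.

The right side of (21) is now at most $C(\gamma r^{-1/2}+\epsilon r/\ell+B_r^2)$. There are $O(\log n)$ scales, and therefore

$$|\langle\mathbf f\rangle_r-\langle\mathbf f\rangle_{r_0}|\le C\Big(\gamma+\frac{\log n}k+\epsilon(r/\ell)^{1/2}\Big).$$

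Finally, $|f_{m_0}(x)-c_{r_0}|\le CE_{r_0}\le CB_{r_0}$. Q.E.D.

*Proof of Theorem 1.*

*Part 1.* We first bound the probability that the hypotheses on the noise fail. Fix $\gamma>0$.

Lemma 1 gives $\|Tf-f\|\to0$. There are at most $Cn^2$ cubes whose $D$-neighbourhood has probability at least $n^{-2}$, and (11) applies to each of them. On the other cubes, $f=o(1)$ uniformly. The probability that one of their neighbourhoods contains $j$ points is at most $Cn^{2-j}$, and we take $j$ to be a small multiple of $\gamma k$. It follows that $\|f_1-f\|\le\gamma$, except with a probability exponentially small in $k$.

Let $N=\lfloor e^{\delta k}\rfloor$. For $1\le m_1<m\le N$, every $\eta_m$ vanishes at distances greater than $CN$ from the first sample. Given that sample, at most $(nN)^C$ of the inequalities (13) required in Lemma 6 are thus nontrivial.

Let $G_\gamma$ be the event that all these inequalities hold, that $\|f_1-f\|\le\gamma$, and that no term is deleted up to time $\min(\tau,N)$. By Lemmas 4 and 5 and by (2), a sufficiently small $\delta=\delta(\gamma)$ gives $\mathbf P(G_\gamma^c)\le e^{-2\delta k}$.

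It remains to find $\gamma$ such that $G_\gamma$ implies $\tau>N$ for large $n$. If there is none, we can find a sequence of realizations in $G_\gamma$ with

$$\tau\le N,\qquad\gamma\to0,\qquad n\to\infty,\qquad(\log n)/k\le\gamma^2.$$

Choose $x$ with $|f_\tau(x)-u_\tau(x)|>\epsilon$, and let $x_0$ be the nearest lattice point. Passing to a subsequence, assume that $\tau h^2\to t_*\in[0,\infty]$.

By uniform continuity of $u$, there is $\sigma\in(0,1)$ such that (15) holds, with $c_*=u_{m_0}(x_0)$, whenever $m_0\le\tau$ and $\ell\le\sigma L$. The same is true at every lattice point.

*Part 2.* Suppose that $t_*=0$. Take $m_1=1$ and $m_0=\tau$, so that $\ell=o(L)$. Let $c$ be the multiple of $1/k$ nearest to $f(x_0)$. Then $u_\tau(x)-c\to0$. The initial and noise terms in (12) are $o(1)$ within distance $\ell+\sqrt d$ of $x_0$.

Put $\theta=\epsilon^{1/4}$. If $\theta\ell\le2r_0$, then (12) gives directly

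$$|f_\tau(x)-c|\le o(1)+C\ell^2\epsilon^2\le o(1)+C\epsilon^2\theta^{-2}.$$

Otherwise choose a power of two $r\in[\theta\ell/2,\theta\ell]$. Average (12) and move the Laplacian onto $\psi_r$. This gives $|\langle\mathbf f\rangle_r-c|\le o(1)+C\epsilon^2\theta^{-2}$, and Lemma 6 applies. In either case,

$$|f_\tau(x)-u_\tau(x)|\le o(1)+C\epsilon\theta^{1/4}+C\epsilon^2\theta^{-2}\le o(1)+C\epsilon^{17/16}.$$

For small $\epsilon$ this is a contradiction.

*Part 3.* Suppose that $t_*>0$. Return to the original units, with time $mh^2$, and move the origin to the point $x_0$ and the time $\tau h^2$.

By Lemma 6, away from the initial time, $f_m$ is approximated arbitrarily well by averages over cylinders of small fixed size. For each such size, these averages are equicontinuous. Along a subsequence, $\mathbf f$ and $u$ therefore converge locally uniformly, for times in $(-t_*,0]$, to continuous limits $v$ and $\tilde u$. Both limits are bounded, uniformly continuous in space, and of mass at most one. They satisfy

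$$|v(0,0)-\tilde u(0,0)|\ge\epsilon.\tag{22}$$

For a smooth, compactly supported $\varphi$, (4) gives

$$\int\varphi(f_m-f_{m-1})=h^2\int w[f_{m-1}]\Delta\varphi+\int\varphi\xi_m.$$

By Lemma 1, and since $S\to1$ in probability, $w[f_m]\to\Phi(v)$ boundedly.

To handle the noise, write $\xi_m=\eta_m-\Lambda_c*\eta_{m-1}$ on blocks of at most $L^2$ generations. We have $\|\eta_m\|\le C\gamma$ by (13), and $\|\varphi-\Lambda_c*\varphi\|_1=O(h^2)$. Summation by parts shows that the noise contributes $O(\gamma)$ over any bounded time interval. Hence $v$, like $\tilde u$, solves the equation in (3) in the sense of distributions.

If $t_*<\infty$, the two solutions have the same initial value. Thus

$$v-\tilde u=\Delta Y,\qquad Y(t)=\int_{-t_*}^t\{\Phi(v)-\Phi(\tilde u)\}\,ds.$$

Both $\Delta Y$ and $\partial_tY$ are square integrable, so

$$\int_{-t_*}^0\!\int(v-\tilde u)\{\Phi(v)-\Phi(\tilde u)\}=-\tfrac12\|\nabla Y(0)\|_2^2\le0.$$

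Since $\Phi$ is strictly increasing, $v=\tilde u$. This contradicts (22).

If $t_*=\infty$, the same uniqueness argument, started at any negative time, shows that $v$ and $\tilde u$ are classical solutions. They are bounded and defined for all negative times, so they are constant. Their masses force both constants to be one on the torus and zero on $\mathbb R^d$. This again contradicts (22). Q.E.D.

*Proof of Theorem 2.* We first refine Lemma 1. Let $g$ and $c$ take values in $[\frac12\min f,b]$, where the cap is inactive, and put

$$\Omega(g)=\sup_{|x-y|\le D}|g(x)-g(y)|.$$

We claim that $F=\operatorname{div}F'+F''$, where

$$|F'|+|\Delta F|\le C\Omega(g)\{|g-c|+\Omega(g)\},\qquad|F''|\le C\Omega(g)^2.\tag{23}$$

In dimension two, $w[c]=\kappa\mathbf ES$ does not depend on $c$, and $\int W_c=0$. Let $\bar g=\psi*g$, so that $|\bar g-g|+|\nabla\bar g|\le C\Omega(g)$. Apply Lemma 1 at $x$ with the constant $\bar g(x)$. This gives

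$$F(x)=\{(W_{\bar g(x)}-W_c)*g\}(x)+O(\Omega(g)^2),$$

$$\Delta F(x)=\{(\Lambda_{\bar g(x)}-\Lambda_c)*g\}(x)+O(\Omega(g)^2).$$

The kernels $\Lambda_c$ are dilates of a function of bounded variation. So $\Lambda_{c'}-\Lambda_c$ has integral zero and $L_1$ norm $O(|c'-c|)$. This proves the bound on $\Delta F$.

Since $W_c$ is radial, square integrable and of integral zero, it equals $\operatorname{div}V_c$ for an odd, compactly supported field $V_c$ with square integrable gradient. By dilation, $c\mapsto V_c$ is continuously differentiable in $L_1$. Put

$$F'(x)=\{(V_{\bar g(x)}-V_c)*g\}(x).$$

Its divergence is the main term of $F(x)$ plus $\nabla\bar g(x)\cdot\{(\partial_cV)_{\bar g(x)}*g\}(x)$. The latter is $O(\Omega(g)^2)$, and (23) follows.

Next consider the noise. For $J\le L^4$, (7) gives

$$\sum_{j_0\le j<J}\|\Lambda_c^j\|_2^2\le CJ^{1/2},\qquad\sum_{j_0\le j<J}\|\nabla\Lambda_c^j\|_2^2\le C\log n.$$

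Apply (9) to these terms on a polynomially fine grid. Since $\xi_m$ is bounded, (7) controls the values between grid points. Apply (10) to the terms with $j<j_0$. With probability at least $1-n^{-3}$, no term is deleted and

$$\|\eta_m\|\le C\nu(m-m_1)^{1/4},\qquad\Omega(\eta_m)\le C\nu$$

for all the relevant $c$ and all $m_1<m\le\nu^{-4}$.

On this event we prove by induction that

$$\Omega(f_m)\le A\nu,\qquad\|f_m-f_{m_1}\|\le A^2\nu(m-m_1)^{1/4}\tag{24}$$

for $m_1\le m\le(\theta/\nu)^4$. Here $A$ is a large constant, and $\theta$ is then chosen small. The case $m=0$ follows from the Lipschitz condition.

Assume (24) at all times before $m$. Then $m\le\tau$ if $\theta$ is small. Fix $x_0$, and choose $c$ within $1/k$ of $f_{m-1}(x_0)$. We have

$$|f_{m-1-j}(y)-c|\le CA^2\nu(1+|y-x_0|+j^{1/4}).$$

By (23) and (7), the $j$th nonlinear term of (12) is at most $CA^4\nu^2(1+j)^{-1/2}$ on $B(x_0,D)$. Its oscillation there is at most $CA^4\nu^2(1+j)^{-3/4}$. Starting (12) at time 0, we get

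$$\Omega(f_m)\le C\nu+CA^4\nu^2m^{1/4}\le A\nu.$$

Starting it at time $m_1=m-J$, we get

$$\|f_m-f_{m_1}\|\le CA\nu J^{1/4}+CA^4\nu^2J^{1/2}\le A^2\nu J^{1/4}.$$

This proves (24), and the theorem is the case $m_1=0$. Q.E.D.

*Proof of Theorem 3.* Near the origin, $\hat K(\zeta)-\hat K'(\zeta)\sin\zeta=1+\kappa\zeta^2+O(\zeta^4)$. Hence $\lambda>1$.

*Part 1.* Fix $x_0$, and put $c=f(x_0)$, $\Lambda=\Lambda_{c,1}$ and $e_m=f_m-f$. Then $\max|\hat\Lambda|=\lambda$ and $\|\Lambda_c-\Lambda\|_1\le Ck^{-1/2}$.

Within distance $\log^2n$ of $x_0$, we have $\Lambda*f-f=O(h^2)$ and $(f-c)^2=O(h^2\log^4n)$. By Lemma 1 and the condition on $k$, there is $a'\in(0,\frac12)$ such that in this region

$$e_m=\Lambda*e_{m-1}+\xi_m+\mathcal R_m,\qquad|\mathcal R_m|\le C(e_{m-1}^\sharp)^2+k^{-1/2-a'},\tag{25}$$

provided that $m\le\tau$ and no term is deleted. The remainder $\mathcal R_m$ is determined by $f_{m-1}$.

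Put $s_j=\|\Lambda^j\|_2$ for $j\ge1$. By Plancherel's theorem and log-convexity, $s_{j+1}/s_j$ increases to $\lambda$. Also $\|\Lambda^j\|_1\le C\sqrt j\,s_j$, because $\Lambda^j$ is supported in $[-Dj,Dj]$.

With probability tending to one, $\|\xi_m\|\le C(\log n/k)^{1/2}$ for all $m\le n$. For any $\lambda_+>\lambda$ and $m=O(\log n)$, iteration of (25) gives

$$\|e_m\|\le C\sum_{j<m}\lambda_+^j\big\{(\log n/k)^{1/2}+\|e_{m-1-j}\|^2\big\}.$$

By induction, $\|e_m\|\le C\lambda_+^m(\log n/k)^{1/2}$ as long as this bound is small. This proves the required lower bound on $\tau$.

*Part 2.* Put $\sigma_m=s_mk^{-1/2}$ and $\sigma_0=0$. Let $m_*$ be the first $m$ with $\sigma_m\ge\sqrt\epsilon$. Then

$$\sigma_{m_*}\le\lambda\sqrt\epsilon,\qquad m_*\sim\frac{\log k}{2\log\lambda}.$$

Consider the shrinking intervals $I_m=B(x_0,3D(m_*-m+1))$. We show that, with probability bounded away from zero, $|e_m|>\epsilon$ somewhere in $I_m$ for some $m\le m_*$.

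Let $\tau'$ be the first time this happens, or the first time a term affecting $I_m$ is deleted. The latter has probability $o(1)$. For this part, define $\xi_m$ and $\mathcal R_m$ as before on $I_m$ when $m\le\tau'$, and set them equal to zero otherwise. Lemma 4 and (25) still apply, because their proofs on $I_m$ only use $f_{m-1}$ on $I_{m-1}$. Put

$$\eta_m=\sum_{j<m}\Lambda^j*\xi_{m-j},\qquad p_m=\sum_{j<m}\Lambda^j*\mathcal R_{m-j}.$$

Then $e_m=\eta_m+p_m$ on $I_m$ for $m<\tau'$.

Since $\zeta\hat\Lambda(\zeta)$ is bounded, $\|(\Lambda^j)'\|_2\le Cs_{j-1}$ for $j\ge2$. Thus (9), (10) and the Sobolev inequality give

$$\mathbf E\eta_m^\sharp(x)^4\le C\sigma_m^4.\tag{26}$$

We also need a lower bound at $m=m_*$. Let $\varphi$ be $\Lambda^m(\cdot-x_0)/s_m$, minus its translate by half the circle. It has integral zero, and $\|\varphi\|+\|\varphi\|_2\le C$. The laws of samples of size $n$ from $f+k^{-1/2}\varphi$ and from $f$ thus have bounded chi-square divergence.

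Let $Y=\Lambda^{m-1}*g^*(x_0)$, with $g^*$ computed from the first sample. By Lemmas 1 and 4, the means of $Y$ under these two laws differ by

$$k^{-1/2}s_m+O(\sqrt m\,s_mk^{-1/2-a'})=(1+o(1))\sigma_m.$$

The Cauchy–Schwarz inequality gives $\operatorname{Var}Y\ge\sigma_m^2/C$. By orthogonality of martingale differences, $\mathbf E\eta_m(x_0)^2\ge\operatorname{Var}Y$. With (26), the Paley–Zygmund inequality now yields a constant $c_0>0$, independent of $\epsilon$, such that

$$\mathbf P\big(|\eta_{m_*}(x_0)|\ge c_0\sqrt\epsilon\big)\ge c_0.\tag{27}$$

It remains to control $p_m$. Before time $\tau'$ we have both $|e_m|\le\epsilon$ and $e_m=\eta_m+p_m$ on $I_m$. So (25) gives

$$|\mathcal R_m|\le C(\eta_{m-1}^\sharp)^2+C\epsilon\,p_{m-1}^\sharp+k^{-1/2-a'}.$$

Choose $\lambda_-<\lambda<\lambda_0<\lambda_+$ so close together that $\lambda_+<\lambda_-^2$ and $\lambda_+^{m_*}k^{-1/2-a'}\to0$. Put $N_m=\sup_x\{\mathbf Ep_m^\sharp(x)^2\}^{1/2}$. By (26),

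$$N_m\le C\sum_{j<m}\lambda_0^j\big(\sigma_{m-1-j}^2+\epsilon N_{m-1-j}+k^{-1/2-a'}\big).$$

Take $\epsilon$ so small that $\lambda_0+C\epsilon<\lambda_+$. The discrete Gronwall inequality removes the middle term, at the cost of replacing $\lambda_0$ by $\lambda_+$. Since $\sigma_{m-j}\le C\lambda_-^{-j}\sigma_m$, we obtain

$$N_{m_*}\le C\sigma_{m_*}^2+o(1)\le C\epsilon+o(1).$$

By (27) and Chebyshev's inequality, if $\epsilon$ is small, then $|\eta_{m_*}(x_0)+p_{m_*}(x_0)|>\epsilon$ with probability at least $c_0/2$. On that event $\tau'\le m_*$, which proves the claim.

*Part 3.* Apply Part 2 at $N$ equally spaced points of the circle, where $N$ is fixed. In every generation, the union of the corresponding intervals has expected probability $O(kn^{-1}\log n)$. Indeed, mass in $I_m$ can only come from $I_{m-1}$.

The restriction of a sample to a set of probability $z$ is within total variation distance $z$ of a Poisson process. Over $O(\log n)$ generations these errors sum to $o(1)$. Under Poisson sampling, the $N$ systems of intervals evolve independently. Hence, for every $\gamma>0$,

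$$\limsup_{n\to\infty}\mathbf P\Big(\tau>\frac{(1+\gamma)\log k}{2\log\lambda}\Big)\le(1-c_0/2)^N.$$

Let $N\to\infty$. Q.E.D.
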